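\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Pooled testing close to the entropy bound:\\ the limit of three rounds, and a strategy that passes it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening for a rare infection should use few tests and few rounds. At low prevalence $p$, the hypercube algorithm of Mutesa {\it et al.} uses about $ep\ln(1/p)$ tests per person, or $1.88$ times the entropy bound $H(p)$. Other algorithms match $H(p)$ to leading order, but even the best nested search, with unlimited rounds, exceeds it by a multiple of $p$. We study this excess when the number of rounds is bounded and no errors are allowed. For three rounds we show that the smallest possible excess is $p^{2-\ln 2}\approx p^{1.307}$, up to a factor $O(\ln^2(1/p))$. The lower bound covers every three-round algorithm. We then show that a bounded number of further rounds improves the exponent itself: eight rounds give an excess $O(p^{2-\ln2+\varepsilon})$ for an absolute constant $\varepsilon>0$. The gain comes from a sequence of five pooled tests that reveals less about individuals, per bit obtained, than a single pool does.
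\end{abstract}

\section{Introduction}

Mass screening is limited by the supply of tests and by time. Pooling saves tests, since one negative result clears a whole pool. It also costs time, since a pool chosen in the light of earlier results must wait for a new round. How many tests are needed if only a few rounds are available?

Suppose that each of $n$ people is infected independently with known probability $p$, and let $X$ be the infected set. A test is positive exactly when its pool meets $X$. An algorithm may be randomized, but must identify $X$ with certainty. Write $T_r(n,p)$ for the least expected number of tests per person in $r$ rounds. A test supplies at most one bit, so
\[
T_r(n,p)\ \ge\ H(p)=-p\log_2p-(1-p)\log_2(1-p)=\frac{p}{\ln2}\Big(\ln\frac1p+1-O(p)\Big).
\]
We call $T_r-H(p)$ the {\it excess}.

Dorfman's two-round method \cite{Dorf} uses about $2\sqrt p$ tests per person. Mutesa {\it et al.}~\cite{Mut} arrange each positive group on a hypercube and test its slices. They obtain about $ep\ln(0.734/p)$ tests per person, almost always within three rounds. The coefficient $e$ is known not to be optimal. The best coefficient for two rounds is $1/\ln^22$ \cite{MT}, and when $p\to0$ as $n\to\infty$, a few rounds attain the entropy coefficient $1/\ln2$ \cite{DM,Sca,COopt}. The remaining question is therefore the size of the excess. The sharpest earlier answer we know of in this model is for nested searches, a class containing binary splitting. Their optimal excess lies between $0.02p$ and $0.04p$ at low prevalence, with no limit on rounds \cite{ZP}. Appendix~\ref{app:comp} gives details and the origins of the ideas used below.

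We show that three rounds improve on every nested search by a power of $p$, and we determine that power.

\begin{theorem}\label{thm:three}
There are constants $c,C,p_0>0$ such that, for $p\le p_0$ and $n\ge p^{-2}$,
\[
\frac{c\,p^{2-\ln2}}{\ln^2(1/p)}\ \le\ T_3(n,p)-H(p)\ \le\ C\,p^{2-\ln2}.
\]
The lower bound holds for every $n\ge1$.
\end{theorem}

The proof shows that an efficient three-round algorithm must do nearly all its testing in the first round, where overlapping pools waste information. With a few more rounds, some of that waste can be avoided.

\begin{theorem}\label{thm:eight}
There are constants $\varepsilon,C,p_0>0$ such that, for $p\le p_0$ and $n\ge p^{-2}$,
\[
T_8(n,p)-H(p)\ \le\ C\,p^{2-\ln2+\varepsilon}.
\]
\end{theorem}

Thus the eight-round excess is smaller, by a power of $p$, than that of any three-round algorithm.

Throughout, $L=\ln(1/p)$, $\mu=np$, and $p$ is sufficiently small. Constants are absolute, and $o(1)$ refers to $p\to0$, uniformly in $n$. A person is {\it cleared} once they have appeared in a negative test. A test is {\it private} to a person who is its only infected member.

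\section{When three rounds are allowed}\label{sec:three}

The hypercubes of Ref.~\cite{Mut} are small and densely occupied. We use a single hypercube which is very large and almost empty. Its side is about $\mu/\ln2$, its dimension is $D\approx L+1$, and each person is placed at an independent random point. A slice is then positive with probability close to $1/2$, and there are about $nH(p)$ slices. The first round tests them all. From the results we choose a provisional list $\hat X$ of infected people. Two {\it closing rounds} follow.
\begin{enumerate}
\item[(i)] Place the uncleared people outside $\hat X$ at independent uniform points of a $30$-dimensional hypercube of side $\lceil np^{4/3}\rceil$, and test every slice.
\item[(ii)] Declare infected anyone who is now the only uncleared member of a positive pool. Test all other uncleared people individually.
\end{enumerate}
The final answer is correct whatever $\hat X$ was. The closing rounds are cheap if $\hat X$ is nearly correct.

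Here is an informal account of the exponent. About $n2^{-D}$ people remain uncleared after the first round, and a fraction $q=p2^D\asymp p^{1-\ln2}$ of them are infected. A wrong list drawn from them shares about $q\mu$ members with $X$. Shared members help it to explain the results, and this inflates the number of consistent wrong lists by a factor $e^{\Theta(q\mu)}$. Removing them takes of order $q\mu\asymp np^{2-\ln2}$ extra tests.

The precise three-round algorithm is the case $G=0$ of the construction in the next section.

\section{When a few more rounds are allowed}\label{sec:more}

To reduce $q$, we want to gather the same information about $X$ while learning less about each individual. We therefore replace some slices by short adaptive searches.

Let $\Xi$ be a Poisson process of unit rate on an interval $\Omega$ of length $\Lambda$. A {\it probe} is an adaptive sequence of at most five tests on subsets of $\Omega$, such that each test meets $\Xi$ with conditional probability exactly $1/2$. Write $y(\Xi)$ for its string of results, so that a possible string $y$ has probability $2^{-|y|}$. The evidence that $y$ gives for an infection at $x$ is
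\[
\ell(x,y)=2^{|y|}\,\PP\big(y(\Xi\cup\{x\})=y\big).
\]
If $x$ lies in no negative test of $y$, then $1\le\ell(x,y)\le32$, because $y(\Xi)=y$ implies $y(\Xi\cup\{x\})=y$. Define
\begin{equation}\label{eq:gain}
\tau=\E|y(\Xi)|,\qquad I=\E\sum_{x\in\Xi}\log_2\ell(x,y(\Xi)),\qquad \gamma=\frac{\tau\ln2-I}{\Lambda}.
\end{equation}
The {\it simple probe} tests the whole of an interval of length $\ln2$. It has $\ell=2$ on a positive result, $\tau=1$, $I=\ln2$ and $\gamma=0$.

\begin{lemma}\label{lem:probe}
There is a probe with $\Lambda\le4$ and $0<\gamma\le1$.
\end{lemma}

We construct it in Section~\ref{sec:example}. From now on $\Lambda,\tau,I,\gamma$ refer to this fixed five-test probe.

A {\it layer} consists of several copies of a probe's interval, called cells. Each person receives an independent uniform position in their union, and the probe is run in every cell on the people taking part. A layer of simple probes is one direction of a hypercube, and its cells are the slices.

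Given an integer $G\ge0$ and a constant $C_0$, put
\begin{gather*}
\xi=C_0\,p\,2^{L-\gamma G},\qquad D=L+1+\xi-\gamma G,\qquad D_0=\lfloor D\rfloor-10G-1,\\
D_1=D-D_0,\qquad M=10G+2,\qquad \mu'=\mu\,(D_1-GI/\Lambda)/M .
\end{gather*}
Since $0\le I\le5\Lambda$, we have $\mu/2\le\mu'\le\mu$. The algorithm runs as follows.
\begin{enumerate}
\item Run $G$ layers of the five-test probe in parallel, each with $\lceil\mu/\Lambda\rceil$ cells and everyone taking part. Give each uncleared person $i$ the score $z_i\in[0,5G]$, the sum of their values of $\log_2\ell$ over these layers.
\item In one round, test $D_0$ {\it compulsory} layers of $\lceil\mu/\ln2\rceil$ slices and $M$ {\it optional} layers of $\lceil\mu'/\ln2\rceil$ slices. Everyone takes part in the compulsory layers. An uncleared person $i$ takes part in $e_i$ optional layers, chosen uniformly. Here $e_i\in[M/2,M]$ is $D_1-z_i$, rounded up or down independently so as to preserve its mean.
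\item Call a set {\it admissible} if it is consistent with all results so far, its size is within $\mu^{0.6}$ of $\mu$, and the number of its members in each optional layer is within $\mu^{2/3}$ of $\mu'$. Let $\hat X$ be any admissible set, or the empty set if there is none. Run the closing rounds.
\end{enumerate}
This takes three rounds if $G=0$, and at most eight otherwise. Step 2 tests a person less often when there is already more evidence against them. As a result,
\begin{equation}\label{eq:level}
z_i+D_0+e_i\le D+1\qquad\text{for every }i\in X .
\end{equation}

\begin{proposition}\label{prop:upper}
There are constants $C_0,\eta>0$ such that, if $0\le G\le\eta L$ and $n\ge p^{-2}$, this algorithm uses $nH(p)+O(\mu\xi)$ tests in expectation.
\end{proposition}

The proof is in Appendices~\ref{app:list} and~\ref{app:count}. Taking $G=0$ gives the upper bound of Theorem~\ref{thm:three}. Taking $G=\lfloor\eta L\rfloor$ gives Theorem~\ref{thm:eight}, with $\varepsilon=\eta\gamma\ln2$.

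\section{A worked example: five tests that improve on a slice}\label{sec:example}

We now prove Lemma~\ref{lem:probe}. Let $b>0$ be small; in this section, $O(\cdot)$ refers to $b\to0$. The interval $\Omega$ is the disjoint union of a set $A$ of length $\ln2$ and sets $R_1,\dots,R_4$ of lengths $c_1,\dots,c_4$. Inside $A$ choose disjoint sets $Q_1,\dots,Q_4$ of lengths $b_j=jb$. Test
\[
A,\quad Q_1\cup R_1,\quad Q_2\cup R_2,\quad Q_3\cup R_3,\quad Q_4\cup R_4
\]
in turn, stopping at the first negative result. Call $Q_j\cup R_j$ test $j$.

{\it Making the tests fair.} Put $N_j=e^{-b_j-c_j}$ and $\sigma_j=\sum_{i<j}b_i$. Let $u_j$ be the probability that $\Xi$ misses $A$, given only that it meets $Q_i\cup R_i$ for all $i<j$. Then $u_1=1/2$ and $u_{j+1}=u_j(1-e^{-c_j})/(1-N_j)$. Put $v_j=u_j/(1-u_j)$ and $\zeta_j=v_j(e^{b_j}-1)$. Given that test $j$ is reached, it is negative with probability
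\begin{equation}\label{eq:fair}
\frac{N_j-u_je^{-c_j}}{1-u_j}=N_j(1-\zeta_j).
\end{equation}
We make this $1/2$ by choosing, successively, $c_j=\ln2+\ln(1-\zeta_j)-b_j$. Thus $c_j=\ln2+O(b)$, $u_j=(1-\sigma_j)/2+O(b^2)$ and $v_j=1-2\sigma_j+O(b^2)$.

{\it Computing the gain.} Mecke's formula states that $\E\sum_{x\in\Xi}f(x,\Xi)=\int\E f(x,\Xi\cup\{x\})\,dx$. So $I$ is the integral over $x$ of the relative entropy of $y(\Xi\cup\{x\})$ with respect to $y(\Xi)$. Expand this by the chain rule. The test of $A$ contributes exactly $\ln2$, and test $j$ is reached with probability $2^{-j}$. Hence
\[
I-\tau\ln2=\sum_{j=1}^42^{-j}\Gamma_j,\qquad \Gamma_j=\int_\Omega r_j(x)\big(1-H(\theta_j(x))\big)\,dx-\ln2 .
\]
Here $2^{-j}r_j(x)$ is the probability of reaching test $j$ when $x$ is added to $\Xi$, and $\theta_j(x)$ is the conditional probability that it is then negative. There are three cases.
\begin{enumerate}
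\item[(i)] If $x\in Q_j\cup R_j$, then $\theta_j=0$. We have $r_j=1+v_j$ on $Q_j$ and $r_j=1$ on $R_j$.
\item[(ii)] If $x\in A\setminus Q_j$, then $\theta_j=N_j$. We have $r_j=(1+v_j)/(1-N_i)$ on $Q_i$ for $i<j$, and $r_j=1+v_j$ on the rest. The integral of $r_j$ over this region is $(1+v_j)(\ln2+\sigma_j-b_j)+O(b^2)$.
\item[(iii)] If $x\in R_i$ with $i\ne j$, adding $x$ changes $u_j$ in (\ref{eq:fair}) by $O(b)$. Hence $\theta_j=1/2+O(b^2)$, and the contribution is $O(b^4)$.
\end{enumerate}
Case (i), less $\ln2$, gives
\[
v_jb_j+\ln(1-\zeta_j)=-b_j^2(1-3\sigma_j+b_j)+O(b^4).
\]
In case (ii), $1-H(N_j)=(2N_j-1)^2/(2\ln2)+O(b^4)$, and $(2N_j-1)^2=b_j^2(1-4\sigma_j+3b_j)+O(b^4)$. This case therefore gives
\[
b_j^2\Big(1-5\sigma_j+3b_j+\frac{\sigma_j-b_j}{\ln2}\Big)+O(b^4).
\]
The quadratic terms cancel, leaving $\Gamma_j=(2-1/\ln2)\,b_j^2(b_j-\sigma_j)+O(b^4)$. For $j=1,2,3,4$ the values of $b_j^2(b_j-\sigma_j)$ are $b^3,\ 4b^3,\ 0,\ -32b^3$. Consequently
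\[
\tau\ln2-I=\Big(1-\frac1{2\ln2}\Big)b^3+O(b^4),
\]
which is positive for small $b$. Since $\Lambda=5\ln2+O(b)$, the lemma follows. \qed

\section{Three rounds can do no better}\label{sec:lower}

The {\it waste} of a batch of tests is their expected number minus the entropy of their results, conditional on everything known beforehand. It is nonnegative, and it is additive when the batch is performed in stages. Put $w=\lfloor3L/2\rfloor$.

The first step is to show that the last two rounds cannot share the work efficiently.

\begin{proposition}\label{prop:front}
Suppose a three-round algorithm uses $nH(p)+\Delta$ tests in expectation, where $\Delta\le np^{1.3}$. Then there is a single fixed batch of at least $(\mu/\ln2)(L+0.9)$ tests on at most $n$ people, independently infected with probability $p$, which has waste at most $3\Delta$ and tests nobody more than $w$ times.
\end{proposition}

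The second is that so large a batch must be wasteful, however its pools overlap.

\begin{proposition}\label{prop:one}
Any fixed batch of at least $(\mu/\ln2)(L+0.9)$ tests on at most $n$ such people, testing nobody more than $w$ times, has waste at least $c\,np^{2-\ln2}/L^2$.
\end{proposition}

These are proved in Appendices~\ref{app:last} and~\ref{app:one}. Since $1.3<2-\ln2$, together they give the lower bound of Theorem~\ref{thm:three}.

\section{Conclusions}

With three rounds, the number usually sufficient for the original hypercube search, one can come within $O(p^{2-\ln2})$ tests per person of the entropy bound and make no errors. That exponent is the best possible for three rounds, and eight rounds improve it. As in Ref.~\cite{Mut}, pools have $O(1/p)$ members on average and each sample is divided into $O(\ln(1/p))$ parts.

These results are asymptotic and assume perfect tests. We find $\hat X$ by exhaustive search. The constant $\varepsilon$ is very small and we have not optimized it, so Theorem~\ref{thm:eight} should be read as a statement about the power of adaptivity. We do not know whether four rounds already improve the exponent, or how large it can become with a bounded number of rounds.

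\appendix

\section{Comparison with earlier searches}\label{app:comp}

M\'ezard and Toninelli \cite{MT} proved that $T_2\sim pL/\ln^22$ when $n\to\infty$ and then $p\to0$. The two-round excess is therefore of order $pL$. Aldridge \cite{Acons} noted that two-round designs of this kind already improve on the coefficient $e$.

For a sublinear number of infections, Damaschke and Muhammad \cite{DM} reach the entropy bound in four rounds, up to a factor $1+o(1)$. Scarlett \cite{Sca} and Coja-Oghlan {\it et al.}~\cite{COopt} do so in two rounds for $n^\theta$ infections, allowing a small probability of error. Ref.~\cite{AJS} surveys this area. These are statements about the leading term, for which we claim no novelty.

Zaman and Pippenger \cite{ZP} found that the best nested search of a large population uses
\[
p\big(\log_2(1/p)+\log_2\ln2+2+f+O(p)\big)
\]
tests per person, where $f$ oscillates with $|f|<0.006$; see also \cite{Arates}. Subtracting $H(p)$ leaves approximately $(0.0285+f)p$.

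Several ingredients of our proofs have precedents. The sparse hypercube is a version of the design with a constant number of tests per item \cite{MT,JAS}. Approximate recovery followed by a cheap correction is the plan of Ref.~\cite{Sca}. Counting wrong lists by their overlap with $X$, with a separate argument for large overlaps, follows Ref.~\cite{COinf}. The rule in closing round (ii) is the DD rule \cite{ABJ}.

In the lower bound, the need for individual tests in the last round is familiar from Refs.~\cite{BL,MT}. Lemma~\ref{lem:finish} adapts the idea of forced variables in the satisfiability coding lemma \cite{PPZ}, and the removal of biased groups of tests resembles density restoration \cite{GPW}. Distinguishing pooled results from coin tosses has been studied for random designs \cite{TAS,COdet}. Replacing a count by a largest disjoint family is a device of Bollob\'as \cite{Bol}. The standard inequalities we use can be found in Ref.~\cite{BLM}.

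\section{Probability of a poor provisional list}\label{app:list}

Here $\mu\ge1/p$, and we shall choose $\eta\le1/2000$. There are then at most $2L$ layers, and
\[
D_0\ge(1-12\eta)L,\qquad p^{0.31}\le\xi\le1,\qquad L\mu^{2/3}=o(\mu\xi).
\]
An event for $a$ independent uniform points has probability at most its probability for a Poisson number of points, of any mean $x$, divided by $\PP(\mathrm{Poisson}(x)=a)$. By Stirling's formula,
\begin{equation}\label{eq:pois}
-\ln\PP(\mathrm{Poisson}(x)=a)=x-a+a\ln\frac ax+O(\ln(a+2))\le\frac{(a-x)^2}{x}+O(\ln(a+2)).
\end{equation}

\subsection*{The typical situation}

Call an infected person {\it weak} if fewer than $120$ compulsory slices are private to them. Let $\mathcal G$ be the event that $X$ is admissible, that each layer of Step 1 uses within $\mu^{2/3}$ of $\tau\mu/\Lambda$ tests, and that at most $\mu p^{0.39}$ people are weak. It depends only on $X$ and on the random choices made for members of $X$. We claim that $\PP(\mathcal G)\ge1-p^2$.

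By Chernoff's bound, $k=|X|$ is within $\mu^{0.6}$ of $\mu$ except with probability $e^{-c\mu^{0.2}}$. Fix such an $X$.

Suppose the infected positions in a layer of Step 1 formed a Poisson process of unit rate. The number of tests, and the sum of $\log_2\ell$ over infected people, would be sums of independent identically distributed contributions from the cells. These have means $\tau$ and $I$, and are bounded by $5$ and by five times a Poisson variable. So the sums would be within $\mu^{2/3}$ of $\tau\mu/\Lambda$ and $I\mu/\Lambda$, except with probability $e^{-c\mu^{1/3}}$. By (\ref{eq:pois}), fixing the number of points at $k$ costs only a factor $e^{O(\mu^{0.2})}$.

Given Step 1, the number of infected people in an optional layer is a sum of independent indicators. Its mean is $(kD_1-\sum_{i\in X}z_i)/M$, which is then within $\mu^{0.6}+\mu^{2/3}/10$ of $\mu'$. Hoeffding's inequality shows that $X$ is admissible, except with probability $O(Le^{-c\mu^{1/3}})$.

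Finally, a given infected person has a private slice in each compulsory layer independently, with probability $1/2+O(\mu^{-0.4})$. They are weak with probability at most $2(D_0+1)^{120}2^{-D_0}\le p^{0.6}$. Changing one of the $kD_0$ positions changes the number of weak people by at most three. By the bounded differences inequality, that number exceeds $\mu p^{0.39}$ with probability at most $e^{-c\mu p^{0.78}/L}$. The claim follows.

\subsection*{Counting wrong lists}

Fix $X$ with $|k-\mu|\le\mu^{0.6}$. For a set $X'$ of size within $\mu^{0.6}$ of $\mu$, put
\[
S=X\cap X',\qquad \beta=|S|/\mu,\qquad \alpha=1-\beta.
\]
Both $a=|X\setminus X'|$ and $a'=|X'\setminus X|$ are within $\mu^{0.6}$ of $\alpha\mu$. Let $F(\alpha)$ be the expected number of admissible $X'$ with this value of $\alpha$, counted only when $\mathcal G$ holds. We bound it for all $\alpha\ge p^{0.38}$.

Since $\sum_{j\le a}\binom Nj\le(eN/a)^a$, for $\alpha\ge p^{1/20}$ the number of candidates $X'$ is at most
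\begin{equation}\label{eq:cand}
\exp\Big(\mu\Big[\min\Big\{\alpha\ln\frac e\alpha,\ \beta\ln\frac e\beta\Big\}+\alpha\ln\frac e{\alpha p}\Big]+O(L\mu^{0.6})\Big).
\end{equation}

{\it Small overlaps.} Suppose $\beta\le1/2$. Fix $X'$ and condition on all choices for members of $X$, with $\mathcal G$ holding. This fixes all results. Reveal the choices for $X'\setminus X$ in order: positions in Step 1, participation in optional layers, and positions in Step 2.

If $X'$ is admissible, then in each layer the number of participants from $X'\setminus X$ is within $|S|+O(\mu^{2/3})$ of the total length of the cells, which is at least $\mu/2$. By (\ref{eq:pois}), replacing these participants by a Poisson process of unit rate costs a factor $\exp(O(\beta^2\mu+\mu^{1/3}))$.

After this replacement the cells are independent. Consider a cell with result $y$. If it has no participant from $S$, the result is reproduced with probability $2^{-|y|}$. If it has one, at $x$, the probability is $2^{-|y|}\ell(x,y)$. If it has several, the probability is at most $1\le32\cdot2^{-|y|}\prod_x\ell(x,y)$.

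Multiply over cells and layers, and use (\ref{eq:level}). The conditional probability that $X'$ is admissible is at most
\[
2^{-m}\,2^{(D+1)|S|}\,32^{V}\exp\big(O(L\beta^2\mu+L\mu^{1/3})\big).
\]
Here $m$ is the number of tests in Steps 1 and 2, and $V$ counts the cells containing the positions of two or more members of $S$. On $\mathcal G$,
\begin{equation}\label{eq:m}
m=\frac{G\tau\mu}{\Lambda}+\frac{D_0\mu+M\mu'}{\ln2}+O(L\mu^{2/3})=\frac{\mu}{\ln2}(L+1+\xi)+O(L\mu^{2/3}).
\end{equation}
Placing the members of $S$ one at a time shows that a layer of $B\ge\mu/4$ cells contributes at most $(1+31|S|/B)^{|S|}$ to $\E\,32^V$. So $\E\,32^V\le\exp(O(L\beta^2\mu))$.

Put $q=p2^D$, so that $q\le4\xi/C_0\le4p^{1-\ln2}$. Using (\ref{eq:cand}) and $\alpha\ln(1/\alpha)\le\beta$, we obtain
\[
\ln F(\alpha)\le\mu\Big[\beta\ln\frac{2eq}{\beta}+C_1L\beta^2-\xi\Big]+O(L\mu^{2/3}),
\]
where $C_1\ge1$ depends on neither $C_0$ nor $\eta$. Now fix
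\[
C_0=16e^{C_1},\qquad \beta_0=\frac1{5C_1},\qquad \eta=\frac{\beta_0}{1000}.
\]
For $\beta\le1/L$, the first two terms in brackets sum to at most $2e^{C_1}q\le\xi/2$. For $1/L\le\beta\le\beta_0$, they sum to at most $\beta(-0.3L+0.2L)<0$. Hence $F(\alpha)\le e^{-\mu\xi/3}$ whenever $\beta\le\beta_0$.

{\it Intermediate overlaps.} Suppose $p^{1/20}\le\alpha\le1-\beta_0$. We use only the compulsory layers. In one layer, replace $S$, $X\setminus X'$ and $X'\setminus X$ by independent Poisson populations with means $u$, $v$ and $v$ per slice, where
\[
u=\frac{\beta\ln2}{1+\alpha},\qquad v=\frac{2\alpha\ln2}{1+\alpha},\qquad u+v=\ln2 .
\]
The two lists agree on a slice with probability $1-2e^{-u-v}(1-e^{-v})=e^{-v}$. Applying the equality in (\ref{eq:pois}) to each population, they agree on the original layer with probability at most
\[
\exp\big(-\mu[\alpha+g(\alpha)]+O(\mu^{0.6})\big),\qquad g(\alpha)=2\alpha\ln2-(1+\alpha)\ln(1+\alpha).
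\]
Since $g(0)=g(1)=0$ and $g''\le-1/2$, we have $g(\alpha)\ge\alpha\beta/4$. Together with (\ref{eq:cand}) and $D_0\ge(1-12\eta)L$, this gives
\[
\ln F(\alpha)\le\alpha\mu\big[2+2\ln(1/\alpha)+24\eta L-\beta L/4\big]+O(L\mu^{0.6}).
\]
If $\alpha\le1/2$, the bracket is at most $2+(0.1+0.012-0.125)L$. If $\alpha\ge1/2$, it is at most $4-\beta_0L/5$. In both cases $F(\alpha)\le e^{-\alpha\mu}$.

{\it Large overlaps.} Suppose $p^{0.38}\le\alpha\le p^{1/20}$. Then $a$ and $a'$ are $(1+o(1))\alpha\mu$, and the same binomial estimate gives at most $p^{-2\alpha\mu}$ candidates.

Condition on the choices for $X$, with $\mathcal G$ holding. At least $\alpha\mu/2$ members of $X\setminus X'$ are not weak. They have $N\ge60\alpha\mu$ private compulsory slices, each of which must contain a member of $X'\setminus X$. Put $B=\lceil\mu/\ln2\rceil$. Any one assignment of such members to the $N$ slices is realized with probability at most $B^{-N}$. So $X'$ is consistent with probability at most $(a'/B)^N\le\alpha^N\le p^{3\alpha\mu}$. Thus $F(\alpha)\le p^{\alpha\mu}$.

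\medskip
There are at most $\mu+1$ values of $\alpha\ge p^{0.38}$, and each has $F(\alpha)\le\exp(-\mu p^{0.38})\le\exp(-\mu^{0.62})$. On $\mathcal G$ an admissible set exists, namely $X$. Hence, with probability at least $1-2p^2$,
\begin{equation}\label{eq:success}
\mathcal G\text{ holds},\qquad |X\setminus\hat X|\le2np^{1.38},\qquad|\hat X\setminus X|\le2np^{1.38}.
\end{equation}

\section{Number of tests used}\label{app:count}

Steps 1 and 2 always use $O(\mu L)$ tests. By (\ref{eq:m}), they use $nH(p)+O(\mu\xi)$ in expectation. The first closing round uses $O(np^{4/3})$.

Suppose (\ref{eq:success}) holds. Consider a healthy person placed in the closing hypercube. Their $30$ slices are positive independently, each with probability at most $2p^{1.38-4/3}$. So they remain uncleared with probability $O(p^{1.4})$. Including $\hat X\setminus X$, the expected number of healthy people uncleared before the last round is $O(np^{1.38})$.

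An infected person who is not weak needs an individual test only if one of these healthy people lies in a compulsory slice private to them. Each healthy person can affect at most $D_0$ infected people in this way. The last round therefore uses $O(Lnp^{1.38})$ tests in expectation. When (\ref{eq:success}) fails it uses at most $n$, which adds at most $2np^2$.

All these terms are $O(\mu\xi)$, proving Proposition~\ref{prop:upper}. \qed

\section{Information gained in the last two rounds}\label{app:last}

We prove Proposition~\ref{prop:front}. Fixing the algorithm's random choices without increasing its expected cost, we may assume it is deterministic. Let $m_1,m_2,m_3$ be the numbers of tests in its rounds.

Consider the record of any adaptive sequence of tests, including any independent randomness used to select them. Let $W$ be the set of healthy uncleared people. Infecting a person $i\in W$ leaves the record unchanged and multiplies the probability of the configuration by $p/(1-p)$. This is a bijection onto the configurations in which $i$ is infected and has no private test. Two facts follow.
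\begin{enumerate}
\item[(a)] Given the record, each uncleared person is infected with probability at least $p$.
\item[(b)] The expected number of infected people with no private test is at most $2p\,\E|W|$.
\end{enumerate}

\subsection*{Limiting the number of tests per person}

We insert a preliminary step before each of the first two rounds. Call a test of that round {\it live} if it contains nobody found infected in a preliminary step. While some uncleared person lies in more than $w$ live tests of the round, test that person alone. Then perform the $m_j'$ tests that remain live. The others are known to be positive, so the original algorithm can continue.

A preliminary test that is positive with probability $\pi\ge p$ supplies $H(\pi)\le\pi\log_2(e/p)$ bits. When positive, it removes more than $3L/2$ live tests. By (a), the preliminary step therefore supplies at most $0.98\,\E(m_j-m_j')$ bits.

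After the second round, let $U$ be the set of people whose status is still undetermined, and test them individually. Every healthy uncleared person is in $U$. Moreover, $|U|\le m_3$. To see this, let $Z$ be the set left uncleared by the original first two rounds. For $i\in U$, both $Z$ and $Z\setminus\{i\}$ are consistent with those rounds. The original third round must distinguish them, so it has a pool meeting $Z$ exactly in $\{i\}$.

Let $K_1,K_2,K_3$ be the wastes of the two live batches and the final batch. The total information obtained is $nH(p)$, so
\begin{gather}
K_1+K_2+K_3+0.02\,\E(m_1-m_1')+0.02\,\E(m_2-m_2')\le\Delta\le\mu p^{0.3},\label{eq:ledger}\\
nH(p)\le m_1+\E m_2+\E|U|.\label{eq:total}
\end{gather}

\subsection*{A batch that nearly finishes the search is wasteful}

\begin{lemma}\label{lem:finish}
Suppose a record determines a batch $\mathcal S$ of pending tests, with waste $K$. Suppose each infected person lies in at most $w$ pending tests, and each member of $W$ lies in at most $2w$ tests of the record. Let $W^+\subseteq W$ be those who would remain uncleared after $\mathcal S$. Then, for $p\le\delta\le1$,
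\[
\E|\mathcal S|\le\frac{2K}{\delta}+16w^2\big(\delta\,\E|W|+\E|W^+|\big).
\]
\end{lemma}

\begin{proof}
Hold back each pending test independently with probability $\delta$, and perform the rest. Call a person {\it certain} if they are now the only uncleared member of a positive performed test. Let $\mathcal B$ consist of the held-back tests that are positive but contain no certain person. This set determines the held-back results.

Encode $\mathcal B$ using the distribution that includes each held-back test independently with probability $1/4$. The conditional entropy of the held-back results is then seen to be at most $2\E|\mathcal B|+\delta\,\E|\mathcal S|\log_2(4/3)$. Therefore
\[
K\ge\tfrac12\delta\,\E|\mathcal S|-2\,\E|\mathcal B|.
\]

To bound $\E|\mathcal B|$, fix $X$ and the original record. In each positive pending test $t$ choose an infected person $i$. By (b), those $i$ with no private test in the record contribute at most $2\delta wp\,\E|W|$.

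For every other $i$, fix a private test in the record. If $t\in\mathcal B$, then $t$ is held back and that private test contains some $j\in W$ who is still uncleared. Either $j\in W^+$, or we may fix a negative pending test containing $j$. That test differs from $t$ and must also be held back. The probabilities in the two cases are at most $\delta$ and $\delta^2$. Each $j$ occurs for at most $2w^2$ pairs $(i,t)$. Hence
\[
\E|\mathcal B|\le2\delta wp\,\E|W|+2w^2\big(\delta\,\E|W^+|+\delta^2\,\E|W|\big),
\]
and the lemma follows.
\end{proof}

For the final batch, $W\subseteq U$ and $W^+=\varnothing$. Taking $\delta=1/(32w^2)$ gives
\begin{equation}\label{eq:U}
\E|U|\le128w^2K_3=O(L^2\mu p^{0.3}).
\end{equation}

For the second round we first make $W$ small. Keep each live test pending independently with probability $\nu=p^{1/20}$, and perform the others. Then, while some set of at most $21$ pending tests has conditional probability below $2^{-22}$ of being all positive, perform that set. By Pinsker's inequality, each such step wastes at least a positive constant. So the remaining batch $\mathcal S$ has waste at most $K_2$, and
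\[
\E|\mathcal S|\ge\nu\,\E m_2'-O(K_2).
\]

The expected number of uncleared people in more than $21$ pending tests is at most $n(\nu w)^{22}\le\mu$. Every other uncleared person remains uncleared after $\mathcal S$ with conditional probability at least $2^{-22}$. Anyone who does so belongs to $X\cup U$. It follows that
\[
\E|W|\le\mu+2^{22}(\mu+\E|U|)=O(\mu).
\]
Now apply Lemma~\ref{lem:finish} with $\delta=p^{1/10}$, using $W^+\subseteq U$. We obtain $\nu\,\E m_2'=O(L^2\mu p^{1/10})$. By (\ref{eq:ledger}), $\E m_2=o(\mu)$. By (\ref{eq:total}) and (\ref{eq:U}),
\[
m_1\ge nH(p)-o(\mu)=\frac{\mu}{\ln2}\big(L+1-o(1)\big).
\]

By Markov's inequality and (\ref{eq:ledger}), some outcome of the first preliminary step leaves at least $m_1-150\Delta$ live tests, with conditional waste at most $3\Delta$. Given that outcome, the people not yet tested are still independently infected with probability $p$. Restricting the live tests to them gives the required batch. \qed

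\section{Information lost in a single round}\label{app:one}

We prove Proposition~\ref{prop:one}. Adding untested people if necessary, assume there are exactly $n$. Suppose the waste satisfies $K\le c_0np^{2-\ln2}/L^2$, where $c_0$ is a small constant. We derive a contradiction by predicting each result from the earlier ones.

\subsection*{Predicting one result}

Order the tests and identify each with its pool. Let $Y_t\in\{0,1\}$ be the result of $t$, and let $A_i$ be the set of tests containing person $i$. The waste is the sum of the quantities $K_t=1-H(Y_t\mid Y_s,\ s<t)$. Pinsker's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:pred}
K_t\ge\big(\E Y_t-\tfrac12\big)^2,\qquad K_t\ge\frac{\Cov(f,Y_t)^2}{\Var f}
\end{equation}
for every nonconstant function $f$ of the earlier results.

Deleting tests cannot increase the waste. Delete those with $|\E Y_t-1/2|>p^{0.1}$, of which there are at most $Kp^{-0.2}$.

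We regard functions of the results also as functions of $X$. The Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\Var f\le\E\sum_{j\in X}\big(f(X)-f(X\setminus\{j\})\big)^2 .
\end{equation}
Suppose $f=\sum_if_i$, where $f_i$ is a nonnegative increasing function of the results in a set $B_i$ of tests. Removing $j$ changes only the at most $w$ tests private to $j$. It lowers $f$ by at most the sum, over those tests $s$, of $\sum_{i:s\in B_i}f_i$. A test is private to at most one person, so
\begin{equation}\label{eq:var}
\Var f\le w\sum_{i,i'}|B_i\cap B_{i'}|\;\E f_if_{i'} .
\end{equation}

Put $X^t=X\setminus t$. Then $\Cov(f,Y_t)=\PP(Y_t=0)\,\E[f(X)-f(X^t)]$. For increasing $f$, keeping only the cases $|X\cap t|=1$ gives
\begin{equation}\label{eq:cov}
\Cov(f,Y_t)\ge\frac p5\sum_{j\in t}\E\big[f(X^t\cup\{j\})-f(X^t)\big].
\end{equation}

\subsection*{Pairs of pools have small intersections}

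Put $\rho_{st}=p|s\cap t|$ for $s\ne t$. Then
\[
\Cov(Y_s,Y_t)=\PP(Y_s=0)\PP(Y_t=0)\big((1-p)^{-|s\cap t|}-1\big)\ge\rho_{st}/5 .
\]
Use $f=\sum_{s<t}\rho_{st}Y_s$ in (\ref{eq:pred}) and (\ref{eq:var}), and sum over $t$. This gives
\begin{equation}\label{eq:rho}
\sum_{s<t}\rho_{st}^2\le25wK .
\end{equation}
Delete one test from each pair with $\rho_{st}>p^{0.1}$. In all, $o(\mu)$ tests have been deleted. Our notation now refers to the tests that remain.

We shall repeatedly use the following observation. Take a set of $O(L)$ tests and condition on the status of everyone lying in two or more of them. The tests not already made positive are independent, and each is positive with probability $1/2+O(Lp^{0.1})$. In the products below they may therefore be treated as fair coins, at the cost of a factor $1+o(1)$. The same holds for $X^t$ if $t$ is outside the set.

Each remaining test has $p|t|\ge\ln2-O(p^{0.1})$. So $\sum_i|A_i|\ge n(L+1/2)$. There is consequently an integer $1\le h\le\lceil\log_2w\rceil$ such that at least $n_*=2^{-h}n/4$ people lie in at least $d=\lfloor L\rfloor+h$ tests. Otherwise $\sum_i(|A_i|-\lfloor L\rfloor)_+$ would be less than $n/4+n/4$. Put $q=p2^d$. Then
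\begin{equation}\label{eq:scale}
d=(1+o(1))L,\qquad q=p^{1-\ln2+o(1)},\qquad K\le8c_0\,n_*pq/L^2 .
\end{equation}

Call $i$ {\it regular} if $|A_i|\ge d$ and the sum of $\rho_{st}$ over pairs of tests in $A_i$ is at most $q/100$. These sums add up, over all people, to $p^{-1}\sum_{s<t}\rho_{st}^2$. By (\ref{eq:rho}) and (\ref{eq:scale}), at least $n_*/2$ people are regular.

For a set $B$ of tests, write $a_j(B)=|A_j\cap B|$ and
\[
\omega(B)=p\sum_{j:\,a_j(B)\ge2}(3/2)^{a_j(B)},\qquad
\sigma(B,t)=p\sum_{j\in t:\,a_j(B)\ge1}(3/2)^{a_j(B)} .
\]
For $t\notin B$, these satisfy
\[
\omega(B\cup\{t\})\le\omega(B)+\tfrac32\sigma(B,t),\qquad \sigma(B,t)\le\omega(B)+\tfrac32\sum_{s\in B}\rho_{st}.
\]

Put $\omega_0=p^{0.3}\ge q$ and $\omega_1=2d\omega_0$. Go through the first $d$ tests $t$ of a regular person $i$, letting $B$ be the set of that person's earlier tests. If $\sigma(B,t)\ge\omega_0$ at some step, stop at the first such step and call $i$ {\it crowded}. Otherwise stop at the $d$th test. Denote the pair at which we stop by $(B_i,t_i)$. In both cases, the last two inequalities give
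\begin{equation}\label{eq:small}
\omega(B_i)\le\omega_1,\qquad\sigma(B_i,t_i)\le\omega_1 .
\end{equation}

\subsection*{Few people are crowded}

Fix $t$, and let $\mathcal C$ be the set of crowded people with $t_i=t$. Use the predictor
\[
f=\sum_{i\in\mathcal C}f_i,\qquad f_i=\prod_{s\in B_i}\big(\tfrac12+Y_s\big).
\]
With probability at least $1-\omega_1$, no infected person lies in two tests of $B_i$. Conditioning on this event shows that adding $j\in t$ to $X^t$ raises $\E f_i$ by at least $\frac14(3/2)^{a_j(B_i)}$, whenever $a_j(B_i)\ge1$. By (\ref{eq:cov}),
\begin{equation}\label{eq:signal}
\Cov(f,Y_t)\ge|\mathcal C|\,\omega_0/20 .
\end{equation}

To bound the variance, fix $i\in\mathcal C$. Let $\mathcal N$ consist of the $i'\in\mathcal C$ for which $B_{i'}$ meets $B_i$. By (\ref{eq:small}),
\begin{equation}\label{eq:nbr}
p|\mathcal N|\le p\sum_{i'\in\mathcal N}(3/2)^{|B_i\cap B_{i'}|}\le\omega_1 .
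\end{equation}
For $i'\in\mathcal N$, abbreviate $B=B_i$, $B'=B_{i'}$, $a_j=a_j(B)$ and $a_j'=a_j(B')$. Let $J$ be the set of infected people lying in two or more tests of $B\cup B'$, and put $A_J=\bigcup_{j\in J}A_j$. For a fair bit $Y$, the first two moments of $\frac12+Y$ are $1$ and $5/4$. Hence
\[
\E[f_if_{i'}\mid J]\le(1+o(1))\,(3/2)^{|B\cap A_J|+|B'\cap A_J|}\,(5/4)^{|(B\cap B')\setminus A_J|}.
\]

Each member of $J$ with $\min(a_j,a_j')\le1$ raises this bound by a factor at most $(3/2)^{a_j+a_j'}$. These members are independent of the others, and the expected product of their factors is at most $\exp(3\omega_1+3d^2p^{0.1})\le2$. According as the number of other members is zero, one, or more, we obtain the three terms in
\begin{equation}\label{eq:second}
\E f_if_{i'}\le3\Big[(5/4)^{|B\cap B'|}+(5/4)^d\,p\sum_{j:\,a_j\ge2}(3/2)^{a_j}(6/5)^{a_j'}+\omega_1^2(3/2)^d\Big].
\end{equation}
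For the last term we used $(3/2)^{|B'\cap A_J|}(5/4)^{|B'\setminus A_J|}\le(3/2)^d$ and $e^{\omega_1}-1-\omega_1\le\omega_1^2$.

Multiply (\ref{eq:second}) by $p$ and sum over $i'\in\mathcal N$. By (\ref{eq:nbr}) the first term contributes $O(\omega_1)$. So does the third, since $\ln(3/2)<0.6$.

For the middle term, let $n_R$ count the $i'\in\mathcal N$ with $R\subseteq B_{i'}$. For any person $j$, Cauchy--Schwarz gives
\begin{align*}
\sum_{i'\in\mathcal N}(6/5)^{|A_j\cap B_{i'}|}=\sum_{R\subseteq A_j}5^{-|R|}n_R
&\le(27/25)^{w/2}\Big(\sum_R2^{-|R|}n_R^2\Big)^{1/2}\\
&=(27/25)^{w/2}\Big(\sum_{i',i''\in\mathcal N}(3/2)^{|B_{i'}\cap B_{i''}|}\Big)^{1/2}
\le(27/25)^{w/2}\,\frac{2\omega_1}{p}.
\end{align*}
The last step applies (\ref{eq:nbr}) to $i$ and to each $i'$. The middle term thus contributes $O(\omega_1^2(5/4)^d(27/25)^{w/2})$. This too is $O(\omega_1)$, because
\[
\ln\tfrac54+\tfrac34\ln\tfrac{27}{25}<0.281<0.3 .
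\]

Now (\ref{eq:var}) gives $\Var f=O(L^3|\mathcal C|\omega_0/p)$. By (\ref{eq:pred}) and (\ref{eq:signal}), $K_t\ge c|\mathcal C|p\omega_0/L^3$. Summing over $t$ and using (\ref{eq:scale}), the number of crowded people is $O(n_*Lq/\omega_0)$. This is $o(n_*)$, since $1-\ln2>0.3$.

\subsection*{The remaining people force the loss}

At least $n_*/4$ people are regular and not crowded. For such a person, $|B_i|=d-1$. Condition on the infected people lying in two or more tests of $B_i$. Using (\ref{eq:small}) and $\ln(4/3)<0.3$, we find
\begin{equation}\label{eq:back}
\PP(B_i\text{ is all positive})\le(1+o(1))\,2^{1-d}\exp\big((4/3)^d\omega_1\big)\le3\cdot2^{-d}.
\end{equation}

Fix $t$, and let $\mathcal U$ be the set of these people with $t_i=t$. Let $f$ be the largest number of pairwise disjoint, all-positive sets among the $B_i$ with $i\in\mathcal U$. This is an increasing function of the results before $t$.

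Fix a largest family. Removing one infected person spoils at most $w$ of its sets, and each set can be spoiled by at most $d$ people. By (\ref{eq:ES}) and (\ref{eq:back}),
\[
\Var f\le wd\,\E f\le3wd\,2^{-d}|\mathcal U| .
\]

For $i\in\mathcal U$, regularity shows that at most $q/(100p)=2^d/100$ of the sets meet $B_i$, including $B_i$ itself. By (\ref{eq:back}), with probability at least $0.97$ none of them is all positive under $X^t$. Infecting $i$ then raises $f$ by at least one. So (\ref{eq:cov}) gives $\Cov(f,Y_t)\ge p|\mathcal U|/6$, and (\ref{eq:pred}) gives
\[
K_t\ge\frac{|\mathcal U|\,pq}{108\,wd}.
\]
Summing over $t$, we obtain $K\ge n_*pq/(432\,wd)$. For sufficiently small $c_0$ this contradicts (\ref{eq:scale}), which proves Proposition~\ref{prop:one}. \qed

\end{document}
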